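\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,tikz}
\newcommand{\had}{\mathrm{had}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ri}{\mathbf{i}}
\newcommand{\rj}{\mathbf{j}}
\newcommand{\ru}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter
\title{Voting Systems and Graph Minors: Which Networks Can Represent Every Simple Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Voting Systems and Graph Minors}
\institute{}
\maketitle

\begin{abstract}
An influence game is a voting system played on a network: a team wins when the linear threshold process started from it reaches a prescribed number of agents. Every simple game arises in this way. We determine the classes of networks for which this remains true: a class of graphs suffices to represent all simple games if and only if its members have arbitrarily large complete minors. In particular, neither planar networks nor networks of bounded genus suffice, whatever the number of agents and the weights and directions of the edges. Quantitatively, for every large $d$ there is a game of dimension at most $d$, with at most $5d^4$ players, all of whose representations contain a complete minor of order at least $d/\log^{19}d$, while order $d+1$ is always enough. In contrast, planar networks represent every roughly weighted game with positive weights. Hence the logarithm of the number of planar games on $n$ players is asymptotic to the logarithm of the number of all simple games.

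\medskip
\noindent\textbf{Keywords:} Influence games, Simple games, Graph minors, Planar networks, Monotone circuits
\end{abstract}

\section{Introduction}\label{sec:intro}

In the linear threshold model \cite{Gra78,KKT03}, an agent adopts a behavior once the total weight of its adopting neighbors reaches its threshold. Molinero, Riquelme and Serna \cite{MRS12} used this process to describe voting systems. In their \emph{influence games} some of the agents are players, and a team of players wins if it ends up convincing enough agents. Their basic theorem says that every simple game is an influence game. They show by counting that polynomially many agents are not always enough, and they propose the study of influence games on particular types of graphs.

This raises the question of whether the shape of a society can, by itself, rule out a voting system. Suppose that we may use any number of auxiliary agents and choose all weights, thresholds and directions, but that the network has to be planar, or of bounded genus, or planar apart from a few agents who can reach everybody. Can every simple game still be obtained?

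The closest earlier results concern planar monotone circuits. McColl showed that two wires cannot be crossed with monotone gates \cite{McC81}. He also showed that some threshold functions have no planar circuit of binary {\sc and} and {\sc or} gates when each input appears once on the outer face \cite{McC85}. Beynon and Buckle \cite{BB87} gave a criterion for computability in that model and showed that polynomially many gates always suffice in it. The impossibility of crossings is also known for two-dimensional sandpiles \cite{GG06}. Other work on monotone circuits on surfaces \cite{LMS09,DG22}, and on threshold dynamics in grids or in graphs of bounded treewidth \cite{GMP21,GMRT20}, concerns the complexity of evaluating a given network.

These results do not answer the question, even in the plane. An influence graph may have cycles and agents of unbounded degree, its players may lie anywhere, and its outcome is a count over the whole network. Moreover, no argument that uses only topology and monotonicity can succeed, because a star represents every game if its center may follow an arbitrary monotone rule.

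Our first result shows that planar networks are far more expressive than planar circuits. They represent every roughly weighted game with positive weights, that is, every such weighted vote with an arbitrary rule for breaking ties (Theorem~\ref{the:planar}). The logarithm of the number of these games on $n$ players is asymptotic to that of all simple games. So a count like the one in \cite{MRS12} cannot separate planar games from simple games.

Our main result is that planar networks nevertheless miss some games, and so does every class that excludes a minor. We give set covering games of dimension at most $d$ that force a complete minor of order $d/\log^{19}d$ in every representation (Theorem~\ref{the:main}). This is optimal up to the logarithmic factor. It yields a classification of all classes of graphs: a class can represent every simple game exactly when its members have arbitrarily large complete minors (Theorem~\ref{the:dichotomy}). Table~\ref{tab:results} collects the results.

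\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & Roughly weighted, & Dimension & Simple\\
Networks & positive weights & at most $d$ & games\\\hline
All graphs & yes \cite{MRS12} & yes \cite{MRS12} & yes \cite{MRS12}\\\hline
Unbounded complete minors & {\bf yes} & {\bf yes} & {\bf yes}\\\hline
No $K_h$ minor, $h\ge5$ & {\bf yes} & yes if $h\ge d+2$ & {\bf no}\\
 & & {\bf no} if $h\le d/\log^{19}d$ & \\\hline
Planar & {\bf yes} & {\bf no} & {\bf no}\\\hline
\end{tabular}
\smallskip
\caption{Can the networks in a row represent all the games in a column? Entries in bold are new. Negative entries for dimension $d$ hold for large $d$.\label{tab:results}}
\end{table}

The lower bound has two steps. The first patches together the sets of agents convinced by several losing teams. It extends the comparison of two runs that underlies the no-crossing arguments \cite{McC81,GG06}, and it handles agents of large degree by a trade in the sense of \cite{TZ99}. It shows that, unless the network already has a dense minor, certain regions must have few components. The second step samples such regions and assembles a dense minor from them. Neither step uses an embedding or a bound on the number of agents.

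\section{Definitions and Preliminaries}\label{sec:defs}

We write $[d]=\{1,\dots,d\}$, and $n$ always denotes the number of players. Logarithms are in base 2, except for $\ln$. We follow \cite{TZ99} for simple games and \cite{MRS12} for influence games.

\begin{definition}
A \emph{simple game} is a pair $\Gamma=(N,\cW)$, where $N$ is a finite set of players and $\cW$ is a family of subsets of $N$ closed under taking supersets. Subsets of $N$ are \emph{teams}. The teams in $\cW$ are \emph{winning} and the others are \emph{losing}.
\end{definition}

A game is \emph{trivial} if all its teams win or all lose. It is \emph{decisive} if, for each team $X$, exactly one of $X$ and $N\setminus X$ wins. It is \emph{weighted} if there are nonnegative integers $\omega_1,\dots,\omega_n,Q$ such that $X$ wins exactly when $\omega(X)=\sum_{j\in X}\omega_j\ge Q$. The \emph{dimension} of a game is the least $d\ge1$ such that it is the intersection of $d$ weighted games.

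\begin{definition}
A simple game is \emph{roughly weighted with positive weights} if there are $\omega_1,\dots,\omega_n>0$ and $Q$ such that all teams with $\omega(X)>Q$ win and all teams with $\omega(X)<Q$ lose.
\end{definition}

See \cite{TZ99,GS11} for roughly weighted games. The numbers $\omega_j$ and $Q$ can be taken to be integers, because prescribing the signs of the $\omega_j$ and of all the differences $\omega(X)-Q$ gives a homogeneous linear system with integer coefficients.

\begin{definition}
An \emph{influence graph} $(G,w,f)$ consists of a loopless directed graph $G=(V,E)$, weights $w:E\to\mathbb N$ and thresholds $f:V\to\mathbb N$. Its vertices are called \emph{agents}. It is \emph{unweighted} if all weights are 1.
\end{definition}

Let $w(A,v)$ be the total weight of the arcs from $A\subseteq V$ to $v$. A set $A$ is \emph{closed} if $w(A,v)<f(v)$ for all $v\notin A$. The \emph{spread of influence} $F(X)$ is obtained from $X$ by repeatedly adding to the current set $A$ any agent $v$ with $w(A,v)\ge f(v)$. Thus $F(X)$ is the smallest closed set containing $X$. Its members are the agents \emph{activated} by $X$.

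\begin{definition}
An \emph{influence game} $(G,w,f,q,N)$ is an influence graph with a set of players $N\subseteq V$ and a quota $0\le q\le |V|+1$. It \emph{represents} the simple game in which $X\subseteq N$ wins if and only if $|F(X)|\ge q$.
\end{definition}

The \emph{underlying graph} $\bar G$ is the simple undirected graph obtained by forgetting directions. Adjacency, paths and components always refer to $\bar G$, and the components of a set of agents are those of the subgraph it induces. A \emph{minor} is a simple graph obtained from a subgraph by contracting disjoint connected sets. The \emph{Hadwiger number} $\had(H)$ of a graph $H$ is the largest $h$ such that $K_h$ is a minor of $H$.

\begin{definition}
An undirected graph $H$ \emph{hosts} a simple game $\Gamma$ if $\Gamma$ has a representation whose underlying graph is isomorphic to a subgraph of $H$. We denote by $\had(\Gamma)$ the least Hadwiger number of a graph that hosts $\Gamma$.
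\end{definition}

A \emph{follower} of an agent $v$ is an agent of threshold 1 whose only incident arc comes from $v$ and has weight 1. Adding followers preserves planarity and creates no $K_h$ minor with $h\ge3$.

Besides the Chernoff and Hoeffding bounds, we use three known results.
\begin{itemize}
\item There is a constant $c$ such that, for $h\ge2$, every graph with at least $ch\sqrt{\log h}$ edges per vertex has a $K_h$ minor (Kostochka \cite{Kos84}, Thomason \cite{Tho84}).
\item If a graph of maximum degree at most 3 is a minor of $H$, then some subdivision of it is a subgraph of $H$ \cite[Section 1.7]{Die17}.
\item The logarithm of the number of simple games on $[n]$ is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ (Kleitman \cite{Kle69}).
\end{itemize}

\section{Expressiveness of Planar Networks}\label{sec:planar}

For $X\subseteq[n]$, let $\val(X)=\sum_{j\in X}2^{j-1}$. We begin by showing that a planar network with feedback can convert this binary number to unary.

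\begin{lemma}\label{lem:counter}
For every $n$ there is a planar unweighted influence graph with players $1,\dots,n$ and distinguished agents $t_1,\dots,t_{2^n-1}$ such that, for every team $X$, we have $F(X)\cap[n]=X$, and $t_a\in F(X)$ if and only if $a\le\val(X)$.
\end{lemma}

\begin{proof}
It is enough to give a construction with weights 1 and 2. Indeed, an arc of weight 2 can be replaced by an arc of weight 1 and a parallel path through a new agent of threshold 1. We proceed by induction on $n$, keeping a drawing in a disk with the distinguished agents on its boundary, in order. For $n=0$ the graph is empty.

Suppose that we have the graph for $n-1$ players, with distinguished agents $t_1,\dots,t_r$, where $r=2^{n-1}-1$. Give $t_a$ the second name $(a,a)$, and add an agent $(a,b)$ for all integers $0\le a<b\le r+1$ (see Figure~\ref{fig:counter}). The agent $(0,r+1)$ is player $n$. It has threshold 1 and no incoming arcs. Every other new agent $(a,b)$ has threshold 2 and receives the following arcs, whenever their tails exist:
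\begin{itemize}
\item arcs of weight 2 from $(a+1,b)$ and $(a,b+1)$, and
\item arcs of weight 1 from $(a-1,b)$ and $(a,b-1)$.
\end{itemize}
No new arc enters an old agent, so the old agents behave as before. Let $e=\val(X\setminus\{n\})$, so that $(a,a)$ is activated exactly when $a\le e$.

Assume that $n\notin X$. For $1\le b\le e$, the agent $(b,b)$ activates $(b-1,b),\dots,(0,b)$ in turn. A new agent with $b>e$ receives weight at most 1 from the agents with second coordinate at most $e$. Hence $(a,b)$ is activated exactly when $b\le e$.

Assume now that $n\in X$. Player $n$ activates $(0,r),\dots,(0,1)$ in turn. For $a=1,\dots,e$ and $b=a+1,\dots,r+1$, in this order, the agent $(a,b)$ is then activated jointly by $(a-1,b)$ and $(a,b-1)$. A new agent with $a>e$ receives weight at most 1 from the agents with first coordinate at most $e$. Hence $(a,b)$ is activated exactly when $a\le e$.

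Take as the new distinguished sequence
\[
(0,1),\dots,(0,r),\ (0,r+1),\ (1,r+1),\dots,(r,r+1).
\]
It has $2^n-1$ members. The activated ones form a prefix of length $e$ in the first case and $r+1+e$ in the second, and this length is $\val(X)$.

Finally, draw the old graph below the diagonal of the plane, with $t_a$ at the point $(a,a)$, and put each new agent at its coordinates. The new edges are unit segments of the grid. The new distinguished agents lie, in order, on the two legs of the triangle. This gives the required drawing. \qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8]
\draw (0,1)--(0,4)--(3,4);
\foreach \a in {1,2,3}{\draw (0,\a)--(\a,\a)--(\a,4);}
\foreach \a/\b in {0/1,0/2,0/3,0/4,1/2,1/3,1/4,2/3,2/4,3/4}
  {\draw[fill=white] (\a,\b) circle (0.13);}
\foreach \a in {1,2,3}
  {\fill (\a,\a) circle (0.13); \node[below right] at (\a,\a) {$t_{\a}$};
   \node[left=3pt] at (0,\a) {$t'_{\a}$};}
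\node[left=3pt] at (0,4) {player $n=t'_4$};
\foreach \a/\c in {1/5,2/6,3/7}{\node[above=3pt] at (\a,4) {$t'_{\c}$};}
\end{tikzpicture}
\caption{The inductive step for $r=3$, with new distinguished agents $t'_1,\dots,t'_7$. Arcs pointing left or down have weight 2, and arcs pointing right or up have weight 1. No new arc enters a black agent or player $n$.\label{fig:counter}}
\end{figure}

By attaching followers to the agents $t_a$ we can add any nondecreasing function of $\val(X)$ to the count. The next proof absorbs the unwanted linear part of that function into the weights of the players. This is in the spirit of Berkowitz's elimination of negations for slice functions \cite{Ber82}.

\begin{theorem}\label{the:planar}
Every roughly weighted game with positive weights is represented by an unweighted influence game on a planar graph.
\end{theorem}

\begin{proof}
Trivial games need no arcs, so assume that the game is not trivial. Take integers $\omega_1,\dots,\omega_n\ge1$ and $Q$ as in the definition. Let $g_a=1$ if the team of value $a$ wins, and $g_a=0$ otherwise, so that $g_0=0$. Winning teams have $\omega(X)\ge Q$ and losing teams have $\omega(X)\le Q$. Therefore $X$ wins if and only if
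\begin{equation}\label{eq:rough}
2^n\omega(X)+g_{\val(X)}\ge 2^nQ+1.
\end{equation}
Start from the graph of Lemma~\ref{lem:counter}, and let $\kappa$ be an integer larger than its number of agents. Give each $t_a$ exactly $\kappa(1+g_a-g_{a-1})$ followers. In addition, give each player $j$ exactly $\kappa(2^n\omega_j-2^{j-1})$ followers. All these numbers are nonnegative. The number of followers activated by $X$ is
\[
\kappa\bigl(\val(X)+g_{\val(X)}\bigr)+\kappa\bigl(2^n\omega(X)-\val(X)\bigr),
\]
which is $\kappa$ times the left side of (\ref{eq:rough}). Fewer than $\kappa$ other agents are activated. So the quota $q=\kappa(2^nQ+1)$ gives a representation. \qed
\end{proof}

\begin{corollary}\label{cor:count}
The logarithm of the number of simple games on $[n]$ hosted by planar graphs is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$, as it is for all simple games on $[n]$.
\end{corollary}

\begin{proof}
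With unit weights and $Q=\lfloor n/2\rfloor$, each team of size $Q$ can be declared winning or losing independently. This gives the lower bound, and Kleitman's theorem gives the upper bound. \qed
\end{proof}

\section{Networks with an Excluded Minor}\label{sec:lower}

The games that force large minors come from set covering.

\begin{definition}
Let $N$ be a family of subsets of $[d]$ that includes all the singletons. The \emph{cover game} $\Gamma_N$ has the members of $N$ as players, and a team wins when its union is $[d]$.
\end{definition}

One may think of $[d]$ as a list of tasks and of a player as the set of tasks it can perform. Covering one given task is a weighted game with quota 1, so $\Gamma_N$ has dimension at most $d$.

\begin{theorem}\label{the:main}
For every sufficiently large $d$ there is a family $N_d$ of at most $5d^4$ subsets of $[d]$, including the singletons, such that
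\[
\had(\Gamma_N)\ge d/\log^{19}d
\]
for every family $N\supseteq N_d$ of subsets of $[d]$. In particular, the bound holds when $N$ consists of all subsets of $[d]$.
\end{theorem}

The rest of this section contains the proof.

\subsection{Private Regions}\label{sec:private}

Let $(G,w,f,q,N)$ be any representation of a cover game. For $i\in[d]$ put
\[
X_i=\{u\in N\mid i\notin u\},\qquad A_i=F(X_i),\qquad Z_i=V\setminus A_i .
\]
The team $X_i$ loses, so $A_i$ is a closed set with $|A_i|<q$. If a player $u$ contains $i$, then $X_i\cup\{u\}$ wins, and hence $u\notin A_i$. Thus, for every player $u$,
\begin{equation}\label{eq:pattern}
u\in Z_i\iff i\in u .
\end{equation}
For $T\subseteq[d]\setminus\{i\}$, the \emph{private region} of $i$ with respect to $T$ is
\[
R(i,T)=Z_i\setminus\bigcup_{j\in T}Z_j .
\]
The next lemma is the only place where we use that the thresholds are linear.

\begin{lemma}\label{lem:private}
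Let $D\ge1$ be an integer such that every minor of $\bar G$ has at most $D$ edges per vertex. Every $S\subseteq[d]$ with $|S|\ge2$ has an element $i$ such that fewer than $4D|S|$ components of $R(i,S\setminus\{i\})$ contain a player.
\end{lemma}

\begin{proof}
Write $R_i=R(i,S\setminus\{i\})$ and $A=\bigcap_{i\in S}A_i$. These sets are pairwise disjoint. Suppose that the lemma fails, and select in each $R_i$ exactly $r=4D|S|$ components that contain players. Choose one of them, $C_i$, uniformly and independently for each $i\in S$, and let
\[
B=A\cup\bigcup_{i\in S}C_i .
\]
By (\ref{eq:pattern}), the set $C_i$ contains a player covering $i$, and $A$ contains the player $\{j\}$ for each $j\notin S$. So $B\cap N$ wins. If $B$ is closed, it contains $F(B\cap N)$. Hence, for every outcome, either $|B|\ge q$ or $B$ is not closed. We show that these two events have total probability less than 1.

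Let $\nu$ be a nonnegative additive function on subsets of $V$. Call a component $C$ of $R_i$ \emph{dominant} for $\nu$ if $\nu(C)>\nu(R_i\setminus C)$. Each $R_i$ has at most one dominant component. For distinct $i,j\in S$ we claim the following.
\begin{quote}
$(*)$ If $\nu(B)>\nu(A_i)$ and $\nu(B)>\nu(A_j)$, then $\nu(C_i)$ and $\nu(C_j)$ are both positive, and at least one of $C_i$, $C_j$ is dominant for $\nu$.
\end{quote}
Indeed, $A_i$ contains the disjoint sets $B\setminus C_i$ and $R_j\setminus C_j$, so $\nu(C_i)>\nu(R_j\setminus C_j)$. Symmetrically, $\nu(C_j)>\nu(R_i\setminus C_i)$. This gives positivity, and adding the two inequalities gives the second assertion.

If $|B|\ge q$, then $(*)$ applies with $\nu$ the cardinality and with any fixed pair $i,j$. Therefore $\Pr[|B|\ge q]\le 2/r$.

Suppose now that $B$ is not closed, and let $z\notin B$ satisfy $w(B,z)\ge f(z)$. Since $z\notin A$, it lies in $Z_i$ for some $i\in S$. If this $i$ were unique, then $z$ would lie in $R_i\setminus C_i$ and have no neighbor in $C_i$. That would give
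\[
w(B,z)=w(B\setminus C_i,z)\le w(A_i,z)<f(z).
\]
Thus $z$ lies in at least two of the sets $Z_i$, $i\in S$, and in none of the regions $R_i$.

For every agent $z$ lying in at least two of these sets, fix in advance two such indices $i_1(z)$ and $i_2(z)$. For $e\in\{1,2\}$, define a minor $H_e$ whose vertices are the $r|S|$ selected components, as follows. If $R_{i_e(z)}$ has a selected component that is dominant for $w(\cdot,z)$, then $z$ is adjacent to that component, and we add $z$ to it. We then contract the enlarged components and delete all other agents. The minors $H_1$ and $H_2$ do not depend on the random choice.

When $w(B,z)\ge f(z)$, claim $(*)$ applies to $\nu=w(\cdot,z)$ and the indices $i_1(z),i_2(z)$. It shows that $z$ is adjacent to both $C_{i_1(z)}$ and $C_{i_2(z)}$, and that it was added to one of them in $H_1$ or in $H_2$. So these two components are adjacent in $H_1$ or in $H_2$. The two minors have at most $2Dr|S|$ edges in all, and both ends of a given edge are chosen with probability at most $1/r^2$. Hence $B$ fails to be closed with probability at most $2D|S|/r$.

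The two bounds add up to $(2+2D|S|)/r\le3/4$, a contradiction. \qed
\end{proof}

\subsection{The Set of Players}\label{sec:players}

We fix the following parameters, with no attempt to optimize the logarithmic factors:
\begin{gather*}
p=4d^2,\qquad L=\lceil\log(dp)\rceil+2,\qquad \eps=\frac1{100L^3},\qquad \lambda=\frac{\lfloor d/L\rfloor}{d},\\
s=\Bigl\lceil\frac{\ln(2p+2)}{\eps^2}\Bigr\rceil+1,\qquad k=\Bigl\lceil\frac{\ln(2d)}{\eps}\Bigr\rceil,\qquad \rho=\frac{\eps}{16ks},\\
\mu=\rho\lambda d,\qquad \Delta=\eps\mu .
\end{gather*}
Then $s=\Theta(\log^7d)$, $k=\Theta(\log^4d)$, $\mu=\Theta(d/\log^{15}d)$ and $\Delta=\Theta(d/\log^{18}d)$. For large $d$ we have
\begin{equation}\label{eq:large}
16s\le\eps d,\qquad \sqrt\mu\le\eps\mu,\qquad \lambda\ge 1/(2L),\qquad 3<\Delta\le d .
\end{equation}

We need players for which knowing one of their tasks and one of $p+1$ colors says almost nothing about another of their tasks. They are given by the standard probabilistic construction of extractors and samplers (see \cite{Zuc97}). From now on $\rj^*$ denotes a uniform element of $[d]$, independent of everything else.

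\begin{lemma}\label{lem:mixing}
For large $d$ there is a random triple $(\ri,\rj,\ru)$, with $\ri,\rj\in\ru\subseteq[d]$, such that $\ru$ takes at most $d^2(p+1)$ values and the following properties hold.
\begin{enumerate}
\item[(a)] The triples $(\ri,\rj,\ru)$ and $(\rj,\ri,\ru)$ have the same distribution.
\item[(b)] For distinct $i,j\in[d]$, we have $\frac1{2d}\le\Pr[\ri=i]\le\frac2d$ and $\Pr[j\in\ru\mid\ri=i]\le\frac{4s}d$.
\item[(c)] For all maps $c_1,\dots,c_d$ from subsets of $[d]$ to $\{0,\dots,p\}$, and every set $\Lambda\subseteq[d]\times\{0,\dots,p\}\times[d]$,
\[
\bigl|\Pr[(\ri,c_\ri(\ru),\rj)\in\Lambda]-\Pr[(\ri,c_\ri(\ru),\rj^*)\in\Lambda]\bigr|\le\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=d^2(p+1)$. An $m\times s$ matrix $(y_{x,a})$ over $[d]$ defines a triple as follows. Choose uniformly a row $x$ and an ordered pair $a,b$ of distinct columns. Let $\ri=y_{x,a}$ and $\rj=y_{x,b}$, and let $\ru$ be the set of entries of row $x$. Property (a) always holds. We show that (b) and (c) hold with probability tending to 1 when the entries are independent and uniform.

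Given two distinct columns and a pair of values, the number of rows showing those values in those columns is binomial with mean $p+1$. By the Chernoff bound, all these numbers lie between $m/(2d^2)$ and $2m/d^2$, except with probability at most $2s^2d^2e^{-(p+1)/8}$. In that case, summing over the second value gives the bounds on $\Pr[\ri=i]$. Summing over the second column gives $\Pr[\ri=i,\ j\in\ru]\le2s/d^2$. This proves (b).

For (c), fix a column $a$, a coloring $c:[m]\to\{0,\dots,p\}$ of the rows, and a set $\Lambda$. Condition on column $a$. The fraction of the pairs $(x,b)$, $b\ne a$, with $(y_{x,a},c(x),y_{x,b})\in\Lambda$ is an average of $m(s-1)$ independent indicators. Its mean is the fraction of the pairs $(x,j)\in[m]\times[d]$ with $(y_{x,a},c(x),j)\in\Lambda$. By Hoeffding's inequality, it exceeds its mean by more than $\eps$ with probability at most
\[
e^{-2\eps^2m(s-1)}\le(2p+2)^{-2m}.
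\]
There are $s(p+1)^m2^m$ choices of $(a,c,\Lambda)$. So, except with probability at most $s(2p+2)^{-m}$, no such excess occurs. Given $c_1,\dots,c_d$, color row $x$ by the value of $c_{y_{x,a}}$ on its set of entries, and average over $a$. This gives one of the two inequalities in (c). The other follows by complementing $\Lambda$. \qed
\end{proof}

Let $N_d$ consist of the singletons and the values of $\ru$. Then $|N_d|\le d+d^2(p+1)\le5d^4$.

\subsection{A Dense Minor}\label{sec:dense}

Fix a family $N\supseteq N_d$ and a representation of $\Gamma_N$, with the notation of Section~\ref{sec:private}. The random set $\ru$ is now also a random agent. Let $D=\lceil\Delta/3\rceil-1$, so that $1\le D\le d$ and $D<\Delta/3$. We assume, towards a contradiction, that
\begin{equation}\label{eq:sparse}
\text{every minor of $\bar G$ has at most $D$ edges per vertex.}
\end{equation}

Rank the components $C$ of $R(i,T)$ by decreasing $\Pr[\ru\in C\mid\ri=i]$, breaking ties by a fixed rule. The first $p$ of them, or all of them if there are fewer, are its \emph{main components}. Let $\str(i,T)$ be the probability, given $\ri=i$, that $\ru$ lies in no main component of $R(i,T)$. Removing elements from $T$ can only enlarge and merge components. Hence $\str(i,T')\le\str(i,T)$ whenever $T'\subseteq T$.

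A \emph{sample} of a set contains each of its elements independently with probability $\rho$. For $T\subseteq[d]$ we write $T_i=\{j\in T\mid j>i\}$. Lemma~\ref{lem:private} provides a good element in each set $S$, but that element depends on $S$. We remove the dependence by taking a union of independent samples, as in \cite{BT87}.

\begin{lemma}\label{lem:order}
Under assumption (\ref{eq:sparse}), the elements of $[d]$ can be renumbered so that the following holds. If $T$ is a sample of $[d]$, independent of $(\ri,\rj,\ru)$, then $\ru$ lies in no main component of $R(\ri,T_\ri)$ with probability at most $3\eps$.
\end{lemma}

\begin{proof}
We assign the numbers $1,2,\dots$ one at a time. Let $P$ be the set of elements not yet numbered, and suppose that $|P|\ge2$. Let $S$ be the union of $k$ independent samples $S^1,\dots,S^k$ of $P$. By Markov's inequality, $|S|\le2k\rho d$ with probability at least $1/2$.

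When this happens, choose $S^+$ with $S\subseteq S^+\subseteq P$ and $2\le|S^+|\le2k\rho d+2$. Since $4D|S^+|\le p$, Lemma~\ref{lem:private} gives an $i\in S^+$ such that the players in $R(i,S^+\setminus\{i\})$ lie in at most $p$ components. By (\ref{eq:pattern}), a player containing $i$ belongs to this region unless it contains another element of $S^+$. By Lemma~\ref{lem:mixing}(b) and (\ref{eq:large}),
\[
\str(i,S\setminus\{i\})\le\str(i,S^+\setminus\{i\})\le(2k\rho d+2)\frac{4s}d=\frac\eps2+\frac{8s}d\le\eps .
\]
It follows that some fixed $i\in P$ satisfies $\str(i,S\setminus\{i\})\le\eps$ with probability at least $1/(2d)$. This event implies the same inequality for each of the $k$ samples. By independence,
\[
\Pr[\str(i,S^1\setminus\{i\})\le\eps]\ge(2d)^{-1/k}\ge e^{-\eps}\ge1-\eps .
\]
Give this element the next number. In the final numbering, $T_i$ is distributed as $S^1\setminus\{i\}$, so $\E[\str(i,T_i)]\le2\eps$ for all $i<d$. The last element contributes at most $\Pr[\ri=d]\le2/d\le\eps$. \qed
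\end{proof}

We adopt this numbering, which does not affect Lemma~\ref{lem:mixing}. We say that $\ru$ is \emph{stray} when the event of Lemma~\ref{lem:order} occurs. Let $I_1,\dots,I_L$ be disjoint intervals of $[d]$, in increasing order, each with $\lambda d$ elements.

Given $T\subseteq[d]$, we define for $i=d,d-1,\dots,1$ a family $\cC_i$ of at most $p$ disjoint connected subsets of $Z_i$, with union $U_i$. This is done for every $i$, whether or not it belongs to $T$. Let
\[
Y_i=Z_i\setminus\bigcup_{j\in T_i}U_j .
\]
Since $U_j\subseteq Z_j$, we have $R(i,T_i)\subseteq Y_i$. A \emph{candidate} for $i$ is a component of $Y_i$ that contains a main component of $R(i,T_i)$. The family $\cC_i$ is chosen as follows.
\begin{itemize}
\item If $i\in I_L$, it consists of all the candidates.
\item If $i\in I_\ell$ with $\ell<L$, it consists of the candidates that are adjacent to $U_j$ for at least $\Delta$ indices $j\in T\cap I_{\ell+1}$.
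\item If $i$ lies in none of the intervals, it is empty.
\end{itemize}
By induction, $\cC_i$ depends on $T$ only through $T_i$. We now show that the construction reaches the first interval.

\begin{lemma}\label{lem:survive}
There are $T\subseteq[d]$ and $i\in I_1$ such that $\cC_i\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $T$ be a sample of $[d]$, independent of $(\ri,\rj,\ru)$, and put
\[
\gamma_\ell=\Pr[\ri\in I_\ell,\ \ru\in U_\ri].
\]
It suffices to prove that $\gamma_1>0$. By Lemmas~\ref{lem:mixing}(b) and~\ref{lem:order}, $\gamma_L\ge\lambda/2-3\eps$. We fix $\ell<L$ and compare $\gamma_\ell$ with $\gamma_{\ell+1}$.

For $j>i$, say that the pair $(i,u)$ \emph{sees} $j$ if some path inside $R(i,T_i\setminus\{j\})$ joins $u$ to $U_j$. Since $U_j$ depends only on $T_j$, this property does not depend on whether $j\in T$. Let
\[
\sigma=\Pr[\ri\in I_\ell,\ \rj^*\in I_{\ell+1},\ (\ri,\ru)\text{ sees }\rj^*].
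\]
We bound $\sigma$ by two applications of Lemma~\ref{lem:mixing}(c). Each is made for a fixed $T$ and then averaged over $T$.

First, let $c_i(u)$ be the rank of the main component of $R(i,T_i)$ that contains $u$, or 0 if there is none. Let $\Lambda$ consist of the triples $(i,c,j)$ such that $i\in I_\ell$, $j\in I_{\ell+1}$, and $R(i,T_i)$ has a main component of rank $c$ that meets $U_j$. If $(i,c_i(u),j)\in\Lambda$, then $(i,u)$ sees $j$. On the other hand, $(\ri,c_\ri(\ru),\rj)\in\Lambda$ whenever $\ri\in I_\ell$, $\rj\in I_{\ell+1}$, $\ru\in U_\rj$ and $\ru$ is not stray. Therefore
\[
\sigma\ge\Pr[\ri\in I_\ell,\ \rj\in I_{\ell+1},\ \ru\in U_\rj]-4\eps .
\]
Second, exchange $\ri$ and $\rj$ by Lemma~\ref{lem:mixing}(a), and let $c_i$ be the indicator of $U_i$. The last probability equals
\[
\Pr[\rj\in I_\ell,\ \ri\in I_{\ell+1},\ \ru\in U_\ri]\ge\Pr[\rj^*\in I_\ell]\,\gamma_{\ell+1}-\eps .
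\]
Together these give
\begin{equation}\label{eq:sigma}
\sigma\ge\lambda\gamma_{\ell+1}-5\eps .
\end{equation}

If $\ri\in I_\ell$, let $M$ be the number of indices $j\in T\cap I_{\ell+1}$ seen by $(\ri,\ru)$. Otherwise let $M=0$. Seeing $j$ is independent of the event $j\in T$, so
\[
\E[M]=\rho d\sigma=\mu\sigma/\lambda .
\]
Moreover, $M$ is at most $M'=|T\cap I_{\ell+1}|$, which has mean $\mu$ and variance at most $\mu$. Take expectations in
\[
M\le\Delta+\mu\cdot\mathbf 1[M\ge\Delta]+|M'-\mu| .
\]
Since $\Delta=\eps\mu$ and $\E|M'-\mu|\le\sqrt\mu\le\eps\mu$, we obtain
\begin{equation}\label{eq:M}
\Pr[M\ge\Delta]\ge\sigma/\lambda-2\eps .
\end{equation}

Consider an outcome with $\ri=i$ and $\ru=u$ in which $M\ge\Delta$ and $\ru$ is not stray. Then $i\in I_\ell$, and $u$ lies in a candidate $C$ for $i$. Let $j\in T\cap I_{\ell+1}$ be seen by $(i,u)$, and follow a path from $u$ to $U_j$ inside $R(i,T_i\setminus\{j\})$. The path must leave $C$, because $U_j$ is disjoint from $Y_i$. Its first vertex outside $C$ lies in $Z_i\setminus Y_i$, and hence in $U_{j'}$ for some $j'\in T_i$. The path avoids $Z_{j'}\supseteq U_{j'}$ for all $j'\in T_i\setminus\{j\}$, so $j'=j$. Thus $C$ is adjacent to $U_j$. This holds for at least $\Delta$ indices $j$, so $C\in\cC_i$ and $u\in U_i$.

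By Lemma~\ref{lem:order} and inequalities (\ref{eq:M}), (\ref{eq:sigma}) and (\ref{eq:large}),
\[
\gamma_\ell\ge\Pr[M\ge\Delta]-3\eps\ge\gamma_{\ell+1}-\frac{5\eps}\lambda-5\eps\ge\gamma_{\ell+1}-20L\eps .
\]
Summing over $\ell$ gives $\gamma_1\ge\frac1{4L}-20L^2\eps=\frac1{4L}-\frac1{5L}>0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:main}]
Under assumption (\ref{eq:sparse}), take $T$ and $i$ as in Lemma~\ref{lem:survive}. We may suppose that $i\in T$, since adding $i$ to $T$ does not change $\cC_i$. The members of the families $\cC_j$ with $j\in T$ are connected, and they are pairwise disjoint by the definition of the sets $Y_j$.

Let $n_\ell$ be the number of these members with $j\in T\cap I_\ell$. Then $n_1\ge1$ and $n_L\le dp<2^{L-1}$. So there is an $\ell<L$ with $n_\ell\ge1$ and $n_{\ell+1}\le2n_\ell$. Contract each of the sets counted by $n_\ell$ or $n_{\ell+1}$, and delete all other agents. The resulting minor has at most $3n_\ell$ vertices. Each set counted by $n_\ell$ is adjacent to at least $\Delta$ different sets counted by $n_{\ell+1}$, so the minor has at least $\Delta n_\ell$ edges. As $\Delta/3>D$, this contradicts (\ref{eq:sparse}).

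Hence some minor of $\bar G$ has more than $D=\Theta(d/\log^{18}d)$ edges per vertex. By the theorem of Kostochka and Thomason, $\had(\bar G)=\Omega(d/\log^{18.5}d)$. This exceeds $d/\log^{19}d$ for large $d$. \qed
\end{proof}

\section{Universal Classes of Networks}\label{sec:universal}

We first compare Theorem~\ref{the:main} with the natural constructions. The one for dimension $d$ is given in \cite{MRS12} for $d=2$.

\begin{theorem}\label{the:bounds}
For all sufficiently large $d$ and $n$, the following statements hold.
\begin{itemize}
\item The maximum of $\had(\Gamma)$ over the games of dimension at most $d$ lies between $d/\log^{19}d$ and $d+1$.
\item The maximum of $\had(\Gamma)$ over the games with $n$ players lies between $n^{1/4}/\log^{19}n$ and $n+2$.
\end{itemize}
\end{theorem}

\begin{proof}
The first lower bound is Theorem~\ref{the:main}. For the second, take $d=\lfloor(n/5)^{1/4}\rfloor$ and extend $N_d$ to a family of exactly $n$ sets.

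In both upper bounds the players have threshold 1 and no incoming arcs. Given an intersection of $d$ weighted games, use one agent for each of them, with the corresponding weights and with its quota as threshold. Join these agents by arcs of weight 1 to an agent of threshold $d$ that has $n$ followers, and set $q=n+d+1$. This represents the intersection. Once the followers are removed, every edge meets one of the $d$ agents. So at most one of the contracted sets of a complete minor avoids them, and the minor has order at most $d+1$.

For an arbitrary game, use one agent for each winning team $X$, with threshold $|X|$ and arcs of weight 1 from the members of $X$. Join all these agents to an agent $z$ of threshold 1. If there are $\kappa$ agents so far, give $z$ exactly $\kappa$ followers and set $q=\kappa+1$. This represents the game. Every edge meets $N\cup\{z\}$, so complete minors have order at most $n+2$. \qed
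\end{proof}

\begin{example}
Consider networks that become planar after deleting $a$ agents, which may be thought of as mass media. Their Hadwiger number is at most $a+4$. The construction above represents every game of dimension $d$ with $a=d$. By Theorem~\ref{the:main}, for large $d$ some of these games need $a\ge d/\log^{19}d-4$, however large the planar part is.
\end{example}

We can now give the classification. The class of graphs is not required to be closed under any operation.

\begin{theorem}\label{the:dichotomy}
For a class $\cG$ of finite undirected graphs, the following are equivalent.
\begin{enumerate}
\item The Hadwiger numbers of the graphs in $\cG$ are unbounded.
\item Every simple game is hosted by a graph in $\cG$ through an unweighted representation.
\item Every simple game is hosted by a graph in $\cG$.
\item Every decisive game is hosted by a graph in $\cG$.
\end{enumerate}
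\end{theorem}

\begin{proof}
It is clear that 2 implies 3 and that 3 implies 4. By Theorem~\ref{the:main}, 3 implies 1.

To see that 4 implies 3, add two players $y,z$ to a game $\Gamma=(N,\cW)$. For $X\subseteq N$, let $X$ lose and let $X\cup\{y,z\}$ win. Let $X\cup\{y\}$ win when $X\in\cW$, and let $X\cup\{z\}$ win when $N\setminus X\notin\cW$. This is a decisive game. In any representation of it, set $f(y)=0$ and remove $y$ and $z$ from the set of players. The result represents $\Gamma$ on the same graph.

It remains to show that 1 implies 2. A trivial game is hosted by any graph with at least $n$ vertices, so let $\Gamma$ be nontrivial. Take a circuit of binary {\sc and} and {\sc or} gates, without constants, that recognizes its winning teams. Regard it as an unweighted influence graph, with threshold 2 at the {\sc and} gates and threshold 1 elsewhere. Let the output feed a new agent $o$ of threshold 1, and add an arc from $o$ to every player. A losing team never activates $o$. A winning team activates $o$, then all the players, and then all the agents.

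These two properties are preserved when the outgoing arcs of an agent are replaced by a single arc into a binary tree of agents of threshold 1. They are also preserved when arcs are subdivided by such agents. We may therefore assume that each agent is incident with at most three arcs, and that no two arcs join the same pair of agents. Every subdivision of this influence graph represents $\Gamma$, with its number of agents as quota. By statement 1, its underlying graph is a minor of some $H\in\cG$. Since its maximum degree is at most 3, one of its subdivisions is a subgraph of $H$. \qed
\end{proof}

Thus graphs of maximum degree 3 host all simple games, while planar graphs, graphs of bounded genus and graphs of bounded treewidth do not. The only minor-closed class that hosts all simple games is the class of all graphs.

The lower bound also carries the incompleteness of planar monotone circuits \cite{McC85} over to every proper minor-closed class, in a stronger model. In the next statement each variable labels a single node, and a circuit with cycles is evaluated by its least fixed point.

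\begin{corollary}\label{cor:circuits}
For every $h$ there is a monotone Boolean function that is not computed by any monotone circuit without a $K_h$ minor. This holds for circuits of any size, even with cycles and with threshold gates of arbitrary fan-in and nonnegative integer weights.
\end{corollary}

\begin{proof}
We may assume that $h\ge3$. Take the function that recognizes the winning teams of a game $\Gamma$ with $\had(\Gamma)\ge h$. A circuit for it with $\kappa$ nodes is an influence graph. Giving the output $\kappa$ followers and setting $q=\kappa+1$ yields a representation of $\Gamma$, and the followers create no $K_h$ minor. \qed
\end{proof}

\section{Conclusions}

An excluded minor is the only property of a class of networks that prevents it from representing every simple game. For games of dimension $d$, the order of the complete minor needed in the worst case is $d$ up to a polylogarithmic factor. At the same time, planar networks represent all roughly weighted games with positive weights, and these already match the number of all simple games on the logarithmic scale.

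Several questions remain open. In terms of the number of players, Theorem~\ref{the:bounds} leaves the exponent between $1/4$ and $1$. Our lower bound is asymptotic, and it does not identify the least dimension of a game with no planar representation. Corollary~\ref{cor:count} does not decide whether almost all simple games are planar. Finally, Theorem~\ref{the:planar} uses feedback, and we do not know whether it holds for acyclic planar influence graphs.

\begin{thebibliography}{99}

\bibitem{Ber82} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

\bibitem{BB87} M.~Beynon and J.~Buckle. On the planar monotone computation of Boolean functions. \emph{Theoretical Computer Science}, 53:267--279, 1987.

\bibitem{BT87} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica}, 7:35--38, 1987.

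\bibitem{DG22} S.~Datta and C.~Gupta. Evaluating monotone circuits on surfaces. ECCC report TR22-147, 2022.

\bibitem{Die17} R.~Diestel. \emph{Graph Theory}. Springer, 5th edition, 2017.

\bibitem{GG06} A.~Gajardo and E.~Goles. Crossing information in two-dimensional sandpiles. \emph{Theoretical Computer Science}, 369:463--469, 2006.

\bibitem{GMP21} E.~Goles, P.~Montealegre, and K.~Perrot. Freezing sandpiles and Boolean threshold networks: equivalence and complexity. arXiv:2101.04204, 2021.

\bibitem{GMRT20} E.~Goles, P.~Montealegre, M.~R\'ios-Wilson, and G.~Theyssier. On the impact of treewidth in the computational complexity of freezing dynamics. arXiv:2005.11758, 2020.

\bibitem{Gra78} M.~Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology}, 83:1420--1443, 1978.

\bibitem{GS11} T.~Gvozdeva and A.~Slinko. Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences}, 61:20--30, 2011.

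\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146, 2003.

\bibitem{Kle69} D.~Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proceedings of the American Mathematical Society}, 21:677--682, 1969.

\bibitem{Kos84} A.~V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. \emph{Combinatorica}, 4:307--316, 1984.

\bibitem{LMS09} N.~Limaye, M.~Mahajan, and J.~Sarma. Upper bounds for monotone planar circuit value and variants. \emph{Computational Complexity}, 18:377--412, 2009.

\bibitem{McC81} W.~F. McColl. Planar crossovers. \emph{IEEE Transactions on Computers}, 30:223--225, 1981.

\bibitem{McC85} W.~F. McColl. On the planar monotone computation of threshold functions. In \emph{Proceedings of STACS}, LNCS 182, pages 219--230, 1985.

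\bibitem{MRS12} X.~Molinero, F.~Riquelme, and M.~Serna. Social influence as a voting system: a complexity analysis of parameters and properties. arXiv:1208.3751, 2012.

\bibitem{TZ99} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\bibitem{Tho84} A.~Thomason. An extremal function for contractions of graphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95:261--265, 1984.

\bibitem{Zuc97} D.~Zuckerman. Randomness-optimal oblivious sampling. \emph{Random Structures and Algorithms}, 11:345--367, 1997.

\end{thebibliography}
\end{document}
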